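\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Controllability function as time of motion:\\
a short proof for the canonical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
Mathematics Subject Classification 2020: 93B50, 93D15, 93D40
\end{center}

\begin{abstract}
The synthesis of bounded positional controls for a chain of $n\ge2$
integrators is considered. Choque-Rivero, Korobov and Skoryk built from
Hankel matrices a family of such controls for which, in a stated range
of the parameters, the controllability function equals the time of
motion to the origin. We give a short self-contained proof of their
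theorem in the whole of that range. A trace identity takes the place of
the determinant and rank computations, and an explicit formula for the
trajectory gives the time of motion.
\end{abstract}

\section{Introduction}

Let a control system
\[
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\Omega\subset\R^r,\quad f(0,0)=0,
\]
be given. The admissible positional synthesis problem asks for a
feedback $u(x)\in\Omega$ under which every initial point $x$ reaches
the origin in a finite time $T(x)$. In the method of V.I.~Korobov
\cite{K}, the feedback is built together with a controllability
function $\Theta(x)$. This is a Lyapunov-type function whose rate of
decrease gives an upper bound for $T(x)$. If $\dot\Theta=-1$ along the
trajectories, then $T(x)=\Theta(x)$. Korobov and Sklyar \cite{KS}
obtained a function with this property for linear systems.

For the canonical system, Choque-Rivero, Korobov and Skoryk
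\cite[Theorem~3.1]{CKS} found a whole family of such functions and
controls. The sequel \cite{CKS2} deals with general linear systems and
gives analytic representations of the trajectories. Later work widens
the family: Choque-Rivero \cite{C} admits parameters for which the
equation for $\Theta$ may have several roots, and Korobov and
Andriienko \cite{KA} drop the prescribed form of the matrix in this
equation.

The theorem of \cite{CKS} rests on three properties of certain matrices
$F$, $N$, $M$, which are defined in Section~2:
\begin{equation}\label{three}
F>0,\qquad FN+NF>0,\qquad FM+M^*F=0.
\end{equation}
It is well known that such relations lead to $\dot\Theta=-1$; see
Polyakov and Krstic \cite[proof of Theorem~2]{PK} for a general
version. The main task is to show that the given family satisfies them.
The equality in \eqref{three} amounts to $n$ linear equations, whereas
the family is defined by only $n-1$ of them. In \cite{CKS} the remaining
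equation comes from a rank argument. An $n\times n$ determinant is shown
to vanish by comparing two different reductions of it, and consistency
is deduced from a particular solution.

The purpose of this note is to prove the theorem without that argument.
There are three simplifications.
\begin{itemize}
\item The remaining equation follows in one line from $\tr M=0$.
\item The first inequality in \eqref{three} needs no determinant
computation of its own. Both inequalities follow from the positivity of
one Hilbert matrix with a modified corner entry.
\item The trajectory is written down and verified by substitution. We
need neither a formula for the derivative of the implicit function
$\Theta$ nor the general theorem of \cite{K}.
\end{itemize}
The proof uses only elementary linear algebra, the implicit function
theorem, and uniqueness for smooth differential equations.

Several ingredients are borrowed. The family, the relations
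\eqref{three}, their entrywise form and the modified Hilbert matrix are
from \cite{CKS}. Lemma~2.1 of that paper shows that $\tr M=0$ is
\emph{necessary}; our point is that it is also \emph{sufficient} for the
remaining equation. Taking traces in a Lyapunov equation is a familiar
device; compare the identities in \cite[Section~2.2]{ZZ}. Our
normalization of the equation for $\Theta$ is that of the canonical
homogeneous norm \cite[Section~3.4]{PK}. The logarithmic time in our
formula for the trajectory occurs for $n=3$ in the example of
\cite{CKS}, and such rescalings are standard in prescribed-time
stabilization \cite{CU}.

\section{Preliminary results}

Let $n\ge2$ and $d>0$. The canonical system is
\begin{equation}\label{sys}
\dot x_1=u,\qquad \dot x_i=x_{i-1}\quad(i=2,\dots,n),\qquad |u|\le d.
\end{equation}
We write it as $\dot x=A_0x+b_0u$ with $b_0=(1,0,\dots,0)^*$, where the
star denotes transposition. For a square matrix $X$ and a number $s>0$,
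put $s^X=e^{X\ln s}$. Let
\[
N=\diag(1,\dots,n),\qquad D(\Theta)=\Theta^{1/2}\,\Theta^{-N},\qquad
D_n=\diag\Bigl(\frac{(-1)^{i-1}}{(i-1)!}\Bigr)_{i=1}^n .
\]
A number $a_0>0$, a matrix $F$ and a vector $a=(a_1,\dots,a_n)^*$
determine the controllability function and the control at $x\ne0$
through the equalities
\begin{equation}\label{theta}
2a_0\Theta=(D(\Theta)FD(\Theta)x,x),
\end{equation}
\begin{equation}\label{u}
u(x)=\sum_{k=1}^n\frac{a_kx_k}{\Theta^k(x)} .
\end{equation}
At the origin we put $\Theta(0)=0$ and $u(0)=0$.

We now recall how $F$ and $a$ are chosen in \cite{CKS}. The parameters
are the real numbers $a_n$ and $c_{2n-2}$. Put
\[
a_1=-\frac{n(n+1)}2,\qquad \widetilde a=D_na,\qquad
h_m=\frac1{(m-1)m}=\int_0^1t^{m-2}(1-t)\,dt\quad(m\ge2).
\]
The numbers $z,\widetilde a_2,\dots,\widetilde a_{n-1}$ are defined by
the $n-1$ linear equations
\begin{equation}\label{lin}
\sum_{j=1}^nh_{i+j}\,\widetilde a_j=\Bigl(z-\frac12\Bigr)\delta_{i2},
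\qquad i=2,\dots,n,
\end{equation}
where $\delta_{i2}$ is the Kronecker symbol. This system has exactly one
solution. Indeed, $z$ occurs only in the equation with $i=2$, so the
determinant of the system is
\[
\Delta=-\det(h_{i+j})_{3\le i\le n,\ 2\le j\le n-1}
\qquad(\Delta=-1\text{ if }n=2).
\]
The matrix here is the Gram matrix of $1,t,\dots,t^{n-3}$ for the weight
$t^3(1-t)$ on $[0,1]$, and hence $\Delta\ne0$. Formulas (2.20) and
(2.22) of \cite{CKS} are Cramer's rule for \eqref{lin}. In particular,
$z$ is the quantity written there as
$\frac1\Delta\bigl(\Delta_1'\frac{(-1)^{n-1}}{(n-1)!}a_n+\Delta_1''\bigr)$.

Define the symmetric $n\times n$ matrix $K$ by
\[
K_{11}=z,\qquad K_{ij}=h_{i+j}\quad\text{for }(i,j)\ne(1,1).
\]
With $\kappa=(2n-1)2n\,c_{2n-2}$, the Hankel matrix $C$ of
\cite[(2.21)]{CKS} is $\kappa K$, and $F$ is given by
\begin{equation}\label{F}
F^{-1}=\kappa\,D_nKD_n .
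\end{equation}

Finally, let $\Gamma(s)$ be the Hilbert matrix
$\bigl(\frac1{i+j-1}\bigr)_{i,j=1}^n$ with its $(1,1)$ entry replaced by
$s$. Its lower right block of order $n-1$ is the Gram matrix of
$t,\dots,t^{n-1}$ in $L^2(0,1)$, and so is positive definite. Therefore
$\det\Gamma(s)$ is a strictly increasing affine function of $s$. Denote
its root by $\xi$. Sylvester's criterion, applied from the lower right
corner, shows that $\Gamma(s)$ is positive definite for $s>\xi$. The
parameters will be subject to the conditions
\begin{equation}\label{par}
c_{2n-2}>0,\qquad z>\xi/2 .
\end{equation}

\begin{lem}\label{pos}
Let \eqref{par} hold. Then $K$ is positive definite, so that \eqref{F}
defines $F$, and the matrices $F$ and $FN+NF$ are positive definite.
\end{lem}

\begin{proof}
The entries of $NK+KN$ are $(i+j)K_{ij}$. Thus $NK+KN=\Gamma(2z)$, which
is positive definite. If $Kv=\lambda v$ with $v\in\R^n\setminus\{0\}$,
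then
\[
2\lambda\,(Nv,v)=(\Gamma(2z)v,v)>0,
\]
so $\lambda>0$. Hence $K$ and $F$ are positive definite. Since $N$
commutes with $D_n$, the matrix
\[
FN+NF=F(NF^{-1}+F^{-1}N)F=\kappa\,(D_nF)^*\,\Gamma(2z)\,(D_nF)
\]
is positive definite as well.
\end{proof}

\begin{lem}\label{skew}
Let \eqref{par} hold, and let $M=A_0+b_0a^*+N$. Then $FM+M^*F=0$.
\end{lem}

\begin{proof}
Put $\widetilde M=D_n^{-1}MD_n$ and $R=\widetilde MK$. The first row of
$\widetilde M$ is $b_0^*+\widetilde a^{\,*}$. For $i\ge2$, its $i$-th row
has $-(i-1)$ in column $i-1$, has $i$ in column $i$, and is zero
elsewhere. Hence, for $i,j\ge2$,
\begin{align*}
R_{ij}&=i\,h_{i+j}-(i-1)h_{i+j-1}
       =\frac{j-i}{(i+j)(i+j-1)(i+j-2)},\\
R_{i1}&=i\,K_{i1}-(i-1)K_{i-1,1}
       =-h_{i+1}-\Bigl(z-\frac12\Bigr)\delta_{i2},\\
R_{1i}&=h_{i+1}+\sum_{k=1}^nh_{i+k}\,\widetilde a_k
       =h_{i+1}+\Bigl(z-\frac12\Bigr)\delta_{i2},
\end{align*}
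where the last equality is \eqref{lin}. So only the $(1,1)$ entry of
$R+R^*$ can be nonzero, that is,
\[
\widetilde MK+K\widetilde M^*=q\,b_0b_0^*\qquad\text{for some }q\in\R .
\]
Multiply this equality by $K^{-1}$ and take the trace:
\[
q\,(K^{-1}b_0,b_0)=2\tr\widetilde M=2\,(a_1+1+2+\dots+n)=0 .
\]
By Lemma~\ref{pos}, $(K^{-1}b_0,b_0)>0$, and therefore $q=0$. Thus $R$
is skew-symmetric, and so is
$FM=F(MF^{-1})F=\kappa\,(D_nF)^*R\,(D_nF)$.
\end{proof}

\begin{rem}\label{same}
In \cite[(2.25)]{CKS} a number $\xi_0$ is defined by
$\det\Gamma\bigl((1+\frac1n)\xi_0+\frac12-\frac1{2n}\bigr)=0$. The
argument of $\Gamma$ here equals $\xi$, so hypothesis (3.1) of that
paper reads
\[
c_{2n-2}>0,\qquad z>\max\{\xi_0,\ \xi/2\}.
\]
It implies \eqref{par}, and the theorem below therefore contains
\cite[Theorem~3.1]{CKS}. The two hypotheses are in fact equivalent,
although we do not use this. The inverse of the Hilbert matrix has
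$(1,1)$ entry $n^2$ (see \cite{Choi}), whence $\xi=1-\frac1{n^2}$ and
$\xi_0=\frac12-\frac1{n(n+1)}<\frac\xi2$.
\end{rem}

\section{Solution of the synthesis problem for the canonical system}

We can now prove the theorem of Choque-Rivero, Korobov and Skoryk.

\begin{thr}\label{main}
Let $n\ge2$. Let the vector $a$, with $a_1=-n(n+1)/2$, and the number
$z$ satisfy \eqref{lin}. Suppose that \eqref{par} holds, that $F$ is
given by \eqref{F}, and that
\begin{equation}\label{a0}
0<a_0\le\frac{d^2}{2(F^{-1}a,a)} .
\end{equation}
Then for each $x\ne0$ equation \eqref{theta} has exactly one positive
root $\Theta(x)$. The function $\Theta$, with $\Theta(0)=0$, is
continuous on $\R^n$ and smooth outside the origin. The control
\eqref{u} satisfies $|u(x)|\le d$ on $\R^n$, and the trajectory of
$\dot x=A_0x+b_0u(x)$ from any point $x_0\in\R^n$ reaches the origin
exactly at the time $T(x_0)=\Theta(x_0)$.
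\end{thr}

\begin{proof}
In terms of $w=\Theta^{-N}x$, equalities \eqref{theta} and \eqref{u}
become
\begin{equation}\label{w}
(Fw,w)=2a_0,\qquad u=(a,w).
\end{equation}

\emph{The function $\Theta$.} For $\theta>0$ put
$g(\theta,x)=(F\theta^{-N}x,\theta^{-N}x)$. Let $x\ne0$. By
Lemma~\ref{pos}, $g\to\infty$ as $\theta\to0$, $g\to0$ as
$\theta\to\infty$, and
\[
\frac{\partial g}{\partial\theta}
=-\frac1\theta\bigl((FN+NF)\theta^{-N}x,\theta^{-N}x\bigr)<0 .
\]
So the equation $g=2a_0$ has exactly one positive root $\Theta(x)$,
which is smooth in $x$ by the implicit function theorem. For any
$\varepsilon>0$ we have $\Theta<\varepsilon$ on the neighborhood
$\{x:g(\varepsilon,x)<2a_0\}$ of the origin. Thus $\Theta$ is continuous
at the origin too.

\emph{The restriction on the control.} For $x\neq0$, the
Cauchy--Schwarz inequality together with \eqref{w} and \eqref{a0} gives
\[
u(x)^2=(F^{-1/2}a,F^{1/2}w)^2\le(F^{-1}a,a)\,(Fw,w)
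=2a_0\,(F^{-1}a,a)\le d^2 .
\]

\emph{The time of motion.} The case $x_0=0$ is trivial. Let $x_0\ne0$
and $T=\Theta(x_0)$. For $0\le t<T$ put
\begin{equation}\label{traj}
\theta=T-t,\qquad w(t)=(T/\theta)^M\,T^{-N}x_0,\qquad
x(t)=\theta^Nw(t).
\end{equation}
Then $x(0)=x_0$ and $\dot w=\theta^{-1}Mw$. By Lemma~\ref{skew},
$(Fw(t),w(t))$ is constant, so it keeps its initial value $2a_0$.
Comparing with \eqref{w}, we see that
\[
x(t)\ne0,\qquad \Theta(x(t))=T-t,\qquad u(x(t))=(a,w(t)).
\]
Differentiation of \eqref{traj} gives
$\dot x=\theta^{-1}\theta^N(M-N)w=\theta^{-1}\theta^N(A_0+b_0a^*)w$,
that is,
\[
\dot x_1=(a,w)=u(x),\qquad
\dot x_i=\theta^{\,i-1}w_{i-1}=x_{i-1}\quad(i=2,\dots,n).
\]
Hence $x(t)$ solves the closed-loop system. It is the only solution on
$[0,T)$ starting at $x_0$, because $u$ is smooth outside the origin.
Finally, $w(t)$ stays on the ellipsoid $(Fw,w)=2a_0$, so
$x(t)=(T-t)^Nw(t)\to0$ as $t\to T$.
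\end{proof}

\begin{rem}
After the time $T$ the trajectory stays at the origin. Indeed, if a
solution had $x(t_1)=0$ and $x(t)\ne0$ on $(t_1,t_2]$, then
$\Theta(x(t))$ would be positive and decreasing on this interval, yet
would tend to $0$ as $t\downarrow t_1$.
\end{rem}

\medskip\noindent{\bf Example.}
We apply \eqref{traj} to the three-dimensional example of \cite{CKS}.
For $n=3$, system \eqref{lin} gives $a_2=a_3/3-10$ and $z=1/3-a_3/360$.
Since $\xi=8/9$, conditions \eqref{par} mean that $c_4>0$ and
$a_3<-40$. Take $c_4=1$, $a_3=-45$ and $d=1$. Then
\[
a=\begin{pmatrix}-6\\-25\\-45\end{pmatrix},\qquad
F=4\begin{pmatrix}1/5&1&2\\1&6&13\\2&13&30\end{pmatrix},\qquad
M=\begin{pmatrix}-5&-25&-45\\1&2&0\\0&1&3\end{pmatrix},
\]
and we choose $a_0=2/205$, the largest value allowed by \eqref{a0}. The
characteristic polynomial of $M$ is $\lambda^3+6\lambda$. Consequently,
\[
x(t)=(T-t)^N\Bigl(I+\frac{\sin\varphi}{\sqrt6}\,M
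+\frac{1-\cos\varphi}{6}\,M^2\Bigr)w_0,\qquad
\varphi=\sqrt6\,\ln\frac T{T-t},
\]
where $w_0=T^{-N}x_0$. For $x_0=(11,-41,0)^*$ we have $T=41$ and
\[
w_0=\tfrac1{41}(11,-1,0)^*,\qquad Mw_0=\tfrac1{41}(-30,9,-1)^*,\qquad
M^2w_0=\tfrac1{41}(-30,-12,6)^* .
\]
The control on this trajectory is
$u=(a,w)=-\frac1{41}(6+35\cos\varphi)$, in agreement with \cite{CKS}.

\begin{thebibliography}{99}

\bibitem{K} V.I. Korobov, A general approach to the solution of the
bounded control synthesis problem in a controllability problem.
Math. USSR-Sb. 37(4) (1980), 535--557.

\bibitem{KS} V.I. Korobov and G.M. Sklyar, Methods for constructing
positional controls, and an admissible maximum principle.
Differ. Uravn. 26(11) (1990), 1914--1924.

\bibitem{CKS} A.E. Choque-Rivero, V.I. Korobov and V.A. Skoryk,
Controllability function as time of motion.~I. Mat. Fiz. Anal. Geom.
11(2) (2004), 208--225. English translation: arXiv:1509.05127.

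\bibitem{CKS2} A.E. Choque-Rivero, V.I. Korobov and V.A. Skoryk, The
controllability function as the time of motion.~II. Mat. Fiz. Anal.
Geom. 11(3) (2004), 341--354.

\bibitem{C} A.E. Choque-Rivero, Korobov's controllability function as
motion time: extension of the solution set of the synthesis problem.
J. Math. Phys. Anal. Geom. 19(3) (2023).

\bibitem{KA} V.I. Korobov and T.V. Andriienko, Construction of
controllability function as the time of motion. Visnyk V.N. Karazin
Kharkiv Nat. Univ., Ser. Math., Appl. Math. Mech. 97 (2023), 13--24.

\bibitem{PK} A. Polyakov and M. Krstic, Fixed-time stabilization with a
prescribed constant settling time by static feedback for delay-free and
input delay systems. arXiv:2307.01621.

\bibitem{ZZ} B. Zhou and K. Zhang, Stabilization of linear systems with
multiple unknown time-varying input delays by linear time-varying
feedback. arXiv:2504.21493.

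\bibitem{CU} Y. Chitour and R. Ushirobira, Stabilization for a perturbed
chain of integrators in prescribed time. arXiv:1908.06782.

\bibitem{Choi} M.-D. Choi, Tricks or treats with the Hilbert matrix.
Amer. Math. Monthly 90(5) (1983), 301--312.

\end{thebibliography}
\end{document}
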